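# Exact Instance Compression Beyond Convexity via Color Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

By a theorem of Zhu and Chen, a differentiable convex program can be compressed without loss along any coloring that satisfies a first-order condition. We remove differentiability from this theorem and show that, under the same condition, convexity can be replaced by submodularity. The submodular case admits arbitrary separable penalties, including $\ell_0$ penalties and integrality constraints. We then prove that there is no third case: the reduction is exact for all programs built from shifted and rescaled copies of given cost functions if and only if these functions are all convex or all submodular. A further theorem combines the two structures in stages. We give applications to paired comparisons, graph regularization, concave costs, and semi-supervised ridge regression.

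## 1. Introduction

Many learning methods are instances of empirical risk minimization (ERM), and their training cost grows with the number of samples and features. Lossless compression replaces an instance by a smaller one whose optimal solutions lift to optimal solutions of the original. This is especially valuable for nonconvex and discrete models, where global optimization is expensive.

Color refinement gives such compression for linear programs (Grohe et al., 2014) and convex quadratic programs (Mladenov et al., 2017). Zhu and Chen (2026) extended these results to all differentiable convex programs. Their main requirement is that the gradient be constant on each color whenever the point is. Their proof averages a solution over each color, and so depends on convexity.

Outside the convex setting, the results we know of need more explicit structure. Van der Hulst (2026) aggregates integer variables of a mixed-integer linear program when their integrality is implied or can be reformulated through total unimodularity. For sums of cost functions on a finite domain, Barto and Butti (2022) show that invariance under color refinement of the labeled factor graph is equivalent to solvability by a linear programming relaxation. Sums of submodular terms have this property (Kolmogorov et al., 2015). The special case of our submodular theorem with a finite domain and a factor-graph coloring is therefore essentially known. However, such colorings merge only identical terms. The gradient condition needs no decomposition into terms, and it can merge all variables when factor-graph refinement merges none.

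In this work, we determine how far the theorem of Zhu and Chen extends.

- It holds for convex programs and for submodular programs, without differentiability (Theorem 3.3). The convex half is a routine variation of their argument. The main new step is the submodular half, in which a first-order condition on a subspace controls a nonconvex function on the whole box.
- For box-constrained programs, our condition on the coloring is necessary as well as sufficient for exactness under all admissible penalties (Theorem 3.4).
- Among families of cost functions that may be shifted and rescaled, the convex and the submodular ones are the only families for which the reduction is always exact (Theorem 3.5).
- For smooth objectives, convex and submodular blocks can be combined through their value functions (Theorem 3.6).

Several tools are borrowed. We replace averages by quantiles, as in the rearrangement inequality of Lorentz (1953) and the extensions of Lovász (1983) and Bach (2019). We sum along chains as in the greedy algorithm of Edmonds (1970). The proof of Theorem 3.5 uses two standard devices from valued constraint satisfaction: enforcing a set of minimizers by a large weight, and a two-variable gadget that prefers unequal values (see Thapper and Živný, 2016). Bodirsky et al. (2019) prove a related maximality result, about the tractability of submodular piecewise linear homogeneous functions.

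Section 2 collects background. Section 3 states the general results, Section 4 applies them to learning problems, and Section 5 concludes. Full proofs are in the appendices.

## 2. Preliminaries

### 2.1. Dimension Reduction for Convex Programs

Let $B=\{x\in\mathbb R^n: l\le x\le u\}$ be a nonempty box, whose bounds may be infinite or equal. A *coloring* is a partition of an index set. Let $\mathcal Q$ color the variables and $\mathcal P$ the constraints.

A vector $y$ is *color-constant* if it takes a single value $y_T$ on each $T\in\mathcal Q$. The matrix $\Pi_{\mathcal Q}$ sends $x'\in\mathbb R^{\mathcal Q}$ to the color-constant vector with these values, and $\Pi_{\mathcal Q}^{\mathrm{Scaled}}$ sends $x$ to its vector of color averages. We write $\bar x=\Pi_{\mathcal Q}\Pi_{\mathcal Q}^{\mathrm{Scaled}}x$, and $1_J$ for the indicator vector of a set $J$.

**Theorem 2.1** (Zhu and Chen, 2026, Theorem 3.3). *Consider minimizing $F$ over $B$ subject to $G_i(x)\le b_i$, with $F$ and all $G_i$ convex and differentiable. Suppose that $(l_j,u_j)$ and $b_i$ depend only on colors, and that at every color-constant $y\in B$:*

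- *$G_i(y)$ depends only on the color of $i$;*
- *$\nabla F(y)$ and $\sum_{i\in S}\nabla G_i(y)$, for each $S\in\mathcal P$, are color-constant.*

*Then $\Pi_{\mathcal Q}^{\mathrm{Scaled}}$ maps optima to optima of the program obtained by substituting $x=\Pi_{\mathcal Q}x'$, and $\Pi_{\mathcal Q}$ maps optima of that program to optima of the original.*

We call these hypotheses on $(\mathcal P,\mathcal Q)$ the *gradient conditions*.

### 2.2. Submodular Functions

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. A set closed under both is a *sublattice*. A function $H$ with values in $\mathbb R\cup\{+\infty\}$ is *submodular* if
$$H(x\wedge y)+H(x\vee y)\le H(x)+H(y)\quad\text{for all }x,y.$$
A $C^2$ function on $\mathbb R^n$ is submodular exactly when $\partial_j\partial_kH\le0$ for all $j\ne k$ (Topkis, 1978). The diagonal of the Hessian is unrestricted, so there may be many nonglobal local minima.

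### 2.3. Color Refinement

A row coloring $\mathcal P$ and a column coloring $\mathcal Q$ are *equitable* on a matrix $X\in\mathbb R^{n\times D}$ if each block $S\times T$ has constant row sums and constant column sums. Equivalently, $X$ and $X^\top$ send color-constant vectors to color-constant vectors. Color refinement finds the coarsest equitable refinement of a given pair in time $O(nD(\log n+\log D))$ (Zhu and Chen, 2026, Proposition 3.5).

## 3. Dimension Reduction

### 3.1. Reduction Theorem

For $F,G_i:B\to\mathbb R$ and $r_j:\mathbb R\to\mathbb R\cup\{+\infty\}$, consider
$$\min\ \Phi(x)=F(x)+\sum_{j=1}^n r_j(x_j)\quad\text{subject to}\quad G_i(x)\le b_i\ \ (1\le i\le m),\quad x\in B. \tag{1}$$
A point is *feasible* if it satisfies the constraints and $\Phi(x)<\infty$. We treat two types of program.

- **Convex type.** All of $F$, $G_i$ and $r_j$ are convex.
- **Submodular type.** $F$ and all $G_i$ are continuous and submodular, and every sublevel set of every $G_i$ is a sublattice. The $r_j$ are arbitrary.

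In the submodular type, $r_j$ may confine $x_j$ to the integers or to any other set. The allowed constraints include $\psi(x_j)-\chi(x_k)\le b$ with $\psi,\chi$ continuous and nondecreasing, and hence order and difference constraints.

Averaging does not work for this type. For example, $(1,-1)$ minimizes $(x_1^2-1)^2+(x_2^2-1)^2$, but its average $(0,0)$ does not. We use quantiles instead.

Let $N$ be a common multiple of the sizes of the colors in $\mathcal Q$. The *layers* of $x$ are the following color-constant vectors $x^{[1]},\dots,x^{[N]}$.

- In the convex type, $x^{[k]}=\bar x$ for every $k$.
- In the submodular type, $x^{[k]}_T$ is the $\lceil k|T|/N\rceil$-th smallest entry of $(x_j)_{j\in T}$.

For a program of both types, either choice may be fixed. There are at most $n-|\mathcal Q|+1$ distinct layers, and their average over $k$ is $\bar x$. If $x\in B$ and the bounds depend only on colors, then the layers lie in $B$. Put
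$$\mathcal AH(x)=\frac1N\sum_{k=1}^N H(x^{[k]}).$$

**Definition 3.1** (Reduction Coloring). Suppose that $(l_j,u_j,r_j)$ depends only on the color of $j$. A function $H:B\to\mathbb R$ is *balanced* if, for every color-constant $y\in B$ and every $x\in B$,
$$\liminf_{t\downarrow0}\frac{H(x_t)-\mathcal AH(x_t)}{t}\ge0,\qquad x_t=y+t(x-y). \tag{2}$$
The pair $(\mathcal P,\mathcal Q)$ is a *reduction coloring* if:

- $b_i$, and $G_i(y)$ for each color-constant $y\in B$, depend only on the color of $i$;
- $F$ and $\sum_{i\in S}G_i$, for each $S\in\mathcal P$, are balanced.

In both types, $x_t^{[k]}=y+t(x^{[k]}-y)$. So for differentiable $H$, the limit in (2) is $\nabla H(y)^\top(x-\bar x)$, which vanishes when $\nabla H(y)$ is color-constant. **Every coloring that satisfies the gradient conditions and respects the $r_j$ is therefore a reduction coloring, for either type.**

**Definition 3.2** (Reduced Program). The *reduced program* is obtained from (1) by substituting $x=\Pi_{\mathcal Q}x'$ and keeping one constraint of each color. It has $|\mathcal Q|$ variables and $|\mathcal P|$ constraints.

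**Theorem 3.3.** *Let (1) be of convex or submodular type, and let $(\mathcal P,\mathcal Q)$ be a reduction coloring.*

1. *If $x$ is feasible, then all its layers are feasible and $\mathcal A\Phi(x)\le\Phi(x)$.*
2. *The reduced program has the same type and the same optimal value as (1).*
3. *If $x$ is optimal for (1), then $\Pi_{\mathcal Q}^{\mathrm{Scaled}}x^{[k]}$ is optimal for the reduced program for every $k$. If $x'$ is optimal for the reduced program, then $\Pi_{\mathcal Q}x'$ is globally optimal for (1).*

Theorem 2.1 is the differentiable convex case with $r_j=0$. The proof for the submodular type has three steps.

1. Starting at a color-constant point, raise some variables of one color by $h$. Submodularity makes $H-\mathcal AH$ superadditive over successive raises. Hence the first-order condition (2) gives $H\ge\mathcal AH$ for every $h$.
2. Summing these inequalities along the chain of layers gives $H\ge\mathcal AH$ on all of $B$.
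3. The same inequality for a quadratic penalty on constraint violations shows that each layer is feasible.

Appendix A contains the details.

### 3.2. Beyond Convexity and Submodularity

We next ask whether the hypotheses can be weakened, beginning with the coloring.

**Theorem 3.4.** *Let $m=0$, let the bounds depend only on colors, and let $F$ be continuous and convex (respectively, submodular). Then $F$ is balanced if and only if the reduction preserves the optimal value for all linear (respectively, all) penalties $r_j$ that depend only on colors.*

Some hypothesis on the functions is also needed. On $[-1,1]^2$, the function $x_1x_2$ satisfies the gradient conditions with one color, but imposing $x_1=x_2$ raises its minimum from $-1$ to $0$. The next theorem identifies exactly which hypotheses suffice.

Let $\mathcal L$ be any set of lower semicontinuous functions $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, where $d$ may depend on $f$. A hard constraint is represented by the function $\iota_K$ that is $0$ on a closed set $K$ and $+\infty$ elsewhere. A *substitution* is a map
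$$L(x)=(\alpha_1x_{j_1}+\beta_1,\dots,\alpha_dx_{j_d}+\beta_d),\qquad \alpha_k>0,\ \beta_k\in\mathbb R,$$
in which indices may repeat. It selects variables and changes their units, as feature standardization does.

An *$\mathcal L$-program* minimizes, over a compact box, a finite sum
$$c^\top x+\sum_e v_e f_e(L_e(x)),\qquad v_e>0,\ f_e\in\mathcal L,$$
where the $L_e$ are substitutions. It is *mirror-symmetric* if its variables form a pair $(x,\tilde x)$ of vectors of equal length, and exchanging the two preserves the box and the objective.

**Theorem 3.5.** *The following are equivalent.*

1. *All members of $\mathcal L$ are convex, or all members of $\mathcal L$ are submodular.*
2. *Imposing $x=\tilde x$ preserves the optimal value of every mirror-symmetric $\mathcal L$-program.*

*If the members of $\mathcal L$ are real-valued and differentiable, these are also equivalent to:*

3. *Every coloring that satisfies the gradient conditions for an $\mathcal L$-program preserves its optimal value.*

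Thus, outside the two classes, the reduction already fails for the orbits of a single permutation symmetry of order two. The theorem also explains the sublattice requirement. Once $\mathcal L$ has a nonconvex member, every hard constraint must be a sublattice, since this is what submodularity of $\iota_K$ means. Theorems 3.4 and 3.5 are proved in Appendix B.

### 3.3. Reduction in Stages

Theorem 3.5 rules out mixing convex and submodular terms freely. The two structures can still be combined if the hypothesis is placed on value functions.

Let $m=0$ and let $B$ be compact. Let each $r_j$ be lower semicontinuous and finite somewhere on $[l_j,u_j]$. Split the variables into blocks $x_{(1)},\dots,x_{(p)}$, each a union of colors, and define
$$W_k(x_{(1)},\dots,x_{(k)})=\min_{x_{(k+1)},\dots,x_{(p)}}\Big(F(x)+\sum_{j\text{ in blocks }k+1,\dots,p}r_j(x_j)\Big).$$
Each block ranges over its box. In particular, $W_p=F$.

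**Theorem 3.6.** *Let $F$ be continuously differentiable on a neighborhood of $B$. Let $\mathcal Q$ satisfy the gradient conditions, and let $r_j$ depend only on the color of $j$. Suppose that for each $k$ and all color-constant $y_{(1)},\dots,y_{(k-1)}$ in their boxes, one of the following holds:*

- *$W_k(y_{(1)},\dots,y_{(k-1)},\cdot)$ is submodular;*
- *$W_k(y_{(1)},\dots,y_{(k-1)},\cdot)$ and the penalties of block $k$ are convex.*

*Then (1) has a color-constant optimum. Consequently, every optimum of the reduced program lifts to a global optimum.*

The value functions need not be differentiable, and the inner minimizers need not be unique. The proof is in Appendix C.

## 4. Applications in Machine Learning

In this section, $X\in\mathbb R^{n\times D}$ is a data matrix with rows $X_i$. Both theorems are proved in Appendix D.

### 4.1. Linear Models with Arbitrary Penalties

For $\psi_i:\mathbb R\to\mathbb R$, consider
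$$\min_{l\le w\le u}\ \sum_{i=1}^n\psi_i(X_iw)-c^\top w+\sum_{j=1}^Dr_j(w_j). \tag{3}$$
Weighted logistic regression corresponds to $\psi_i(z)=v_i\log(1+e^z)$ and $c_j=\sum_iv_iy_iX_{ij}$.

**Theorem 4.1.** *Let $(\mathcal P,\mathcal Q)$ be equitable on $X$, and let $\psi_i$ and $(c_j,r_j,l_j,u_j)$ depend only on colors. Suppose that one of the following holds.*

1. *All $\psi_i$ and $r_j$ are convex.*
2. *The $r_j$ are arbitrary. For each $i$, either $\psi_i$ is convex and $X_i$ has at most one positive and at most one negative entry, or $\psi_i$ is concave and $X_i\ge0$.*

*Then (3) is of convex or submodular type, respectively, and $\mathcal Q$ is a reduction coloring. The reduced program has $|\mathcal Q|$ features and $|\mathcal P|$ weighted samples.*

The coloring is found by ordinary color refinement, so dropping convexity adds no preprocessing cost.

Rows with one entry $1$ and one entry $-1$ give the Bradley–Terry and Rasch models. Case 2 compresses these exactly under an $\ell_0$ penalty, any other separable nonconvex penalty, or a restriction to integer scores. The same rows with $\psi_i(z)=|z|$ or $z^2$ give total-variation or Laplacian regularization on a graph, and $r_j$ may then be any nonconvex data-fitting loss.

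**Example.** Let $X$ be an $n\times n$ magic square with $n\ge3$, so its entries are distinct and positive and all row and column sums agree. Take $\psi_i(z)=-e^{-z}$, $c=0$, common bounds, and any common penalty. The unit colorings are equitable, so (3) reduces to one variable and one sample.

No two loss terms are the same function, even after permuting their arguments, and no term is symmetric in any pair of arguments. Refinement of the labeled factor graph therefore separates all variables. The total loss has no permutation symmetry either. By linear independence of exponentials, a symmetry would have to permute the rows, and the distinct entries force it to be the identity.

### 4.2. Semi-Supervised Ridge Regression

Let $Z_i=\{y_i\}\subset\{-1,1\}$ for a labeled sample and $Z_i=\{-1,1\}$ for an unlabeled one. For $\lambda>0$, consider
$$\min_{w\in\mathbb R^D,\ z_i\in Z_i}\ \|Xw-z\|_2^2+\lambda\|w\|_2^2. \tag{4}$$
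In general, this mixed-integer program is of neither type, but it can be reduced in stages.

**Theorem 4.2.** *Let $(\mathcal P,\mathcal Q)$ be equitable on $X$, and let $Z_i$ depend only on the color of $i$. If $R=X(X^\top X+\lambda I)^{-1}X^\top$ has nonnegative off-diagonal entries, then (4) has an optimum in which $z$ and $w$ are both color-constant.*

Since $\lambda R\to XX^\top$ as $\lambda\to\infty$, the hypothesis on $R$ holds for all large $\lambda$ when the samples have positive pairwise inner products.

## 5. Conclusion

The first-order condition that yields lossless compression of convex programs also yields it for submodular programs, including nonsmooth and discrete ones. For cost functions that can be freely summed, shifted and rescaled, these are the only two possibilities.

This classification concerns families of programs. Individual instances outside the two classes may still be compressible, as Theorem 3.6 shows. Our results are theoretical, and the amount of compression depends on the data. It would be useful to find more models whose value functions satisfy the hypothesis of Theorem 3.6.

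## Appendix A. Proof of the Reduction Theorem

The four lemmas below use the layers of the submodular type. Fix a color $T\in\mathcal Q$ and a subset $J\subseteq T$, and put $a=|J|/|T|$. For a color-constant $y\in B$ and $h\ge0$ with $y+h1_T\in B$, define
$$\Delta_H(y,h)=H(y+h1_J)-(1-a)H(y)-aH(y+h1_T).$$
A fraction $1-a$ of the layers of $y+h1_J$ equal $y$, and the rest equal $y+h1_T$. Hence
$$\Delta_H(y,h)=(H-\mathcal AH)(y+h1_J).$$
We write $\Delta_H\ge0$ if this is nonnegative for all such $T,J,y,h$.

**Lemma A.1.** *If $H:B\to\mathbb R$ is submodular, $s,t\ge0$, and $y+(s+t)1_T\in B$, then*
$$\Delta_H(y,s+t)\ge\Delta_H(y,s)+\Delta_H(y+s1_T,t).$$

*Proof.* Put $z=y+s1_T$. The left side minus the right side equals
$$H(y+(s+t)1_J)+H(z)-H(y+s1_J)-H(z+t1_J).$$
The last two arguments are the coordinatewise minimum and maximum of the first two, so this is nonnegative. ∎

**Lemma A.2.** *If $H:B\to\mathbb R$ is continuous, submodular and balanced, then $\Delta_H\ge0$.*

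*Proof.* The function $\delta(s)=\Delta_H(y,s)$ is continuous on $[0,h]$, and $\delta(0)=0$. For $s<h$, Lemma A.1 and condition (2) at the point $y+s1_T$ give
$$\liminf_{t\downarrow0}\frac{\delta(s+t)-\delta(s)}t\ge\liminf_{t\downarrow0}\frac{\Delta_H(y+s1_T,t)}t\ge0.$$
For $\varepsilon>0$, continuity gives a largest $s\in[0,h]$ with $\delta(s)\ge-\varepsilon s$. By the display, it cannot be less than $h$. Thus $\delta(h)\ge-\varepsilon h$ for every $\varepsilon>0$. ∎

**Lemma A.3.** *If $H:B\to\mathbb R$ is submodular and $\Delta_H\ge0$, then $H\ge\mathcal AH$ on $B$.*

*Proof.* Fix $x\in B$. Its layers increase with $k$, and $x^{[1]}\le x\le x^{[N]}$. For $1\le k<N$, move from $x^{[k]}$ to $x^{[k+1]}$ by raising, one at a time, the colors on which they differ. Consider one such step, from $z$ to $z^+=z+h1_T$ with $h>0$.

Each sorted entry of $x$ on $T$ occupies $N/|T|$ consecutive layers, and the value on $T$ jumps after layer $k$. So exactly $k|T|/N$ of these entries are at most $z_T$, and the others are at least $z_T+h$. Let $J$ index the latter. Then $a=1-k/N$, and
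$$(x\wedge z^+)\wedge z=x\wedge z,\qquad (x\wedge z^+)\vee z=z+h1_J.$$
Submodularity, followed by $\Delta_H(z,h)\ge0$, gives
$$H(x\wedge z^+)-H(x\wedge z)\ge H(z+h1_J)-H(z)\ge\Big(1-\frac kN\Big)\big(H(z^+)-H(z)\big).$$
Summing over all steps and all $k$, we obtain
$$H(x)-H(x^{[1]})\ge\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)\big(H(x^{[k+1]})-H(x^{[k]})\big)=\mathcal AH(x)-H(x^{[1]}).\qquad∎$$

**Lemma A.4.** *For a reduction coloring of a program of submodular type, all layers of a feasible point satisfy the constraints.*

*Proof.* Fix $S\in\mathcal P$ with common bound $b$, and put
$$\varphi(v)=\max(v-b,0)^2,\qquad G=\frac1{|S|}\sum_{i\in S}G_i,\qquad H=\frac1{|S|}\sum_{i\in S}\varphi\circ G_i.$$

First we show that $H$ is submodular. Let $\alpha\le\beta$ be the values of $G_i$ at two points. Let $\gamma\le\gamma'$ be its values at their minimum and maximum, listed in increasing order. Submodularity gives $\gamma+\gamma'\le\alpha+\beta$, and the sublattice condition gives $\gamma'\le\beta$.

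If $\gamma\le\alpha$, then $\varphi(\gamma)+\varphi(\gamma')\le\varphi(\alpha)+\varphi(\beta)$ by monotonicity. Otherwise $\gamma\in[\alpha,\beta]$, and monotonicity and convexity give
$$\varphi(\gamma)+\varphi(\gamma')\le\varphi(\gamma)+\varphi(\alpha+\beta-\gamma)\le\varphi(\alpha)+\varphi(\beta).$$
So each $\varphi\circ G_i$ is submodular, and hence so is $H$.

Next we show that $\Delta_H\ge0$. Lemma A.2 gives $\Delta_G\ge0$. With $p=G(y)$ and $q=G(y+h1_T)$,
$$H(y+h1_J)\ge\varphi\big(G(y+h1_J)\big)\ge\varphi\big((1-a)p+aq\big)\ge(1-a)\varphi(p)+a\varphi(q)-(q-p)^2.$$
These steps use Jensen's inequality, $\Delta_G\ge0$, and convexity of $v^2-\varphi(v)$, in that order. At color-constant points the $G_i$ with $i\in S$ agree, so $H=\varphi\circ G$ there. Therefore
$$\Delta_H(y,h)\ge-\big(G(y+h1_T)-G(y)\big)^2. \tag{5}$$

For any integer $M\ge1$, the intermediate value theorem gives $0=h_0\le\dots\le h_M=h$ with $G(y+h_k1_T)=p+k(q-p)/M$. Applying Lemma A.1, and then (5) on each piece,
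$$\Delta_H(y,h)\ge\sum_{k=0}^{M-1}\Delta_H(y+h_k1_T,\,h_{k+1}-h_k)\ge-\frac{(q-p)^2}M.$$
Letting $M\to\infty$ proves $\Delta_H\ge0$.

Finally, if $x$ is feasible, Lemma A.3 gives $0=H(x)\ge\mathcal AH(x)$. Since $H\ge0$, it vanishes at every layer. So every layer satisfies the constraints in $S$. ∎

*Proof of Theorem 3.3.* We begin with part 1 for the submodular type. Lemmas A.2 and A.3 give $\mathcal AF(x)\le F(x)$. Each entry of $x$ on $T$ occupies $N/|T|$ layers, so
$$\frac1N\sum_{k=1}^N\sum_{j\in T}r_j(x^{[k]}_j)=\sum_{j\in T}r_j(x_j),$$
and all terms are finite when $x$ is feasible. Together with Lemma A.4, this proves part 1.

For the convex type, let $H$ be convex and balanced, and take $y=\bar x$ in (2). Then $\mathcal AH(x_t)=H(\bar x)$, and convexity gives
$$H(x)-H(\bar x)\ge\frac{H(x_t)-H(\bar x)}t\qquad(0<t\le1).$$
Hence $H(x)\ge H(\bar x)$. This applies to $F$, and Jensen's inequality handles the penalties. It also gives, for feasible $x$ and $i\in S$,
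$$|S|\,G_i(\bar x)=\sum_{i'\in S}G_{i'}(\bar x)\le\sum_{i'\in S}G_{i'}(x)\le|S|\,b_i.$$
This proves part 1 for the convex type.

The map $\Pi_{\mathcal Q}$ is linear and preserves $\wedge$ and $\vee$, so the reduced program has the same type as (1). This map also identifies the reduced feasible points with the color-constant feasible points, and it preserves objective values. By part 1, every feasible point has a layer that is feasible and no worse. The optimal values therefore agree, and reduced optima lift to optima.

If $x$ is optimal, every layer has value at least $\Phi(x)$, while the average of these values is at most $\Phi(x)$. So every layer is optimal. ∎

## Appendix B. Proofs for Section 3.2

### B.1. Necessity of the Coloring Condition

*Proof of Theorem 3.4.* If $F$ is balanced, Theorem 3.3 applies. For the converse we prove $F\ge\mathcal AF$ on $B$, which implies (2).

Suppose that $F$ is convex, and fix $x\in B$ and $\varepsilon>0$. A closed proper convex function is the supremum of its affine minorants (Rockafellar, 1970, Theorem 12.1). Apply this to $F$ on the color-constant points of $B$. We obtain a color-constant $c$ and a number $\gamma$ such that $F(y)\ge c^\top y+\gamma$ at all those points and $c^\top\bar x+\gamma\ge F(\bar x)-\varepsilon$.

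With $r_j(t)=-c_jt$, the reduced value is at least $\gamma$, and hence so is the original value. Thus
$$F(x)\ge c^\top x+\gamma=c^\top\bar x+\gamma\ge F(\bar x)-\varepsilon.$$

Suppose instead that $F$ is submodular, and fix $T,J,y,h$ as in Appendix A with $h>0$. On each color $U\ne T$, use the penalty $\iota_{\{y_U\}}$. On $T$, use the penalty with
$$r(y_T)=0,\qquad r(y_T+h)=\frac{F(y)-F(y+h1_T)}{|T|},$$
and $r=+\infty$ elsewhere. The reduced program has two feasible points, both of value $F(y)$. The point $y+h1_J$ has value $F(y)+\Delta_F(y,h)$. Hence $\Delta_F\ge0$, and Lemma A.3 applies. ∎

### B.2. Classification of Cost Functions

Call $\mathcal L$ *exact* if it satisfies statement 2 of Theorem 3.5. A subset of an exact family is exact.

**Lemma B.1.** *Let $\mathcal L$ be exact, and let $K$ be the set of minimizers of an $\mathcal L$-program with finite optimal value. Then $\mathcal L\cup\{\iota_K\}$ is exact.*

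*Proof.* Let that program have objective $h$, box $C$ and value $\mu$. By lower semicontinuity, $K$ is nonempty and compact.

Take a mirror-symmetric program over $\mathcal L\cup\{\iota_K\}$, and let $\sigma$ exchange the two halves of its variable $z$. Averaging its objective with the mirror image, we can write the objective as
$$\Psi_0(z)+\sum_e\big(\iota_K(L_e(z))+\iota_K(L_e(\sigma z))\big),$$
where $\Psi_0$ is a $\sigma$-invariant objective over $\mathcal L$.

Shrink the box by requiring $L_e(z)\in C$ and $L_e(\sigma z)\in C$ for all $e$. This gives a $\sigma$-invariant box and removes only points of infinite value. If the new box is empty, both optimal values are $+\infty$.

Otherwise, replace $\iota_K$ by $M(h-\mu)$ for $M=1,2,\dots$. Compositions of substitutions are substitutions, so the result is a mirror-symmetric $\mathcal L$-program, up to an additive constant. Its minimum over the box therefore equals its minimum over the points of the box with $z=\sigma z$.

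These objectives increase pointwise to the original one as $M\to\infty$. On a compact set, the minima of an increasing sequence of lower semicontinuous functions converge to the minimum of the limit, by the finite intersection property of their sublevel sets. So the equality of the two minima passes to the limit. ∎

**Lemma B.2.** *If $\mathcal L$ is exact and has a nonconvex member $f$, then $\mathcal L\cup\{\iota_{\{p,q\}}\}$ is exact for some distinct points $p,q$.*

*Proof.* **Step 1: a nonconvex set of minimizers.** Choose a compact box $C$ such that $f_C=f+\iota_C$ is not convex. This function is bounded below and finite somewhere. By Carathéodory's theorem, its convex envelope is
$$\check f(z)=\inf\Big\{\sum_{k=1}^{d+1}\lambda_kf(z_k):\ z_k\in C,\ \lambda_k\ge0,\ \sum_k\lambda_k=1,\ \sum_k\lambda_kz_k=z\Big\},$$
with $0\cdot\infty=0$ (Rockafellar, 1970, Corollary 17.1.5). When finite, the infimum is attained, by compactness and lower semicontinuity.

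Suppose that $f_C(x)-c^\top x$ has a convex set of minimizers for every $c$. Let $z$ lie in the relative interior of $\operatorname{dom}\check f$. Then $\check f$ has a subgradient $c$ at $z$ (Rockafellar, 1970, Theorem 23.4), so
$$f_C(x)-c^\top x\ge\check f(z)-c^\top z\quad\text{for all }x.$$
In an optimal representation of $z$, each $z_k$ with $\lambda_k>0$ attains equality. By the supposition, $z$ attains equality too, so $f_C(z)=\check f(z)$.

For any other $z\in\operatorname{dom}\check f$, choose $z^\circ$ in the relative interior and put $z_t=z+t(z^\circ-z)$. Then $z_t$ is in the relative interior for $0<t\le1$, and
$$f_C(z)\le\liminf_{t\downarrow0}f_C(z_t)=\liminf_{t\downarrow0}\check f(z_t)\le\check f(z).$$
Thus $f_C=\check f$ is convex, a contradiction. By Lemma B.1, the family $\mathcal L\cup\{\iota_K\}$ is exact for some nonconvex compact set $K$.

**Step 2: lowering the dimension.** Choose such a $K$ of least affine dimension. Apply Lemma B.1 to $\mathcal L\cup\{\iota_K\}$. It shows that exactness persists if $K$ is replaced by the set of minimizers of a linear function on $K$, or by a nonempty intersection of $K$ with a compact box.

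Suppose that $K$ has dimension at least two. A relative boundary point of $\operatorname{conv}K$ lies on a supporting hyperplane that does not contain $K$. It is a convex combination of points of $K$ on that hyperplane. These points form a set of smaller dimension, which is convex by the choice of $K$. So $K$ contains the relative boundary of $\operatorname{conv}K$.

Take $z\in\operatorname{conv}K\setminus K$ and a coordinate $j$ that is not constant on $K$. The affine space $\operatorname{aff}K\cap\{x_j=z_j\}$ contains a line through $z$. This line meets $\operatorname{conv}K$ in a segment whose endpoints are relative boundary points, and so lie in $K$. Hence $K\cap\{x_j=z_j\}$ is nonconvex. It has smaller dimension and is the intersection of $K$ with a compact box, a contradiction.

Therefore $K$ lies on a line. Being compact and nonconvex, it contains distinct points $p,q$ with no point of $K$ between them. Its intersection with the box $[p\wedge q,\,p\vee q]$ is $\{p,q\}$. ∎

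*Proof of Theorem 3.5.* Assume statement 1. Substitutions are affine and preserve $\wedge$ and $\vee$, so the objective of every $\mathcal L$-program is convex or submodular. In a mirror-symmetric program, $z$ and its mirror image $\sigma z$ have equal value. In the convex case, $(z+\sigma z)/2$ is no worse. In the submodular case, one of $z\wedge\sigma z$ and $z\vee\sigma z$ is no worse. All three points are fixed by $\sigma$, which proves statement 2.

In the differentiable case, statement 1 implies statement 3 by Theorem 3.3. Statement 3 implies statement 2, because by the chain rule the pairs $\{x_j,\tilde x_j\}$ of a mirror-symmetric program satisfy the gradient conditions.

It remains to show that statement 2 implies statement 1. Suppose that $\mathcal L$ is exact and has both a nonconvex member and a nonsubmodular member $g$, possibly the same one. Add $\iota_{\{p,q\}}$ by Lemma B.2, with $p_j<q_j$ for some $j$ after relabeling. Using $p_j+s(q_j-p_j)$ as its $j$-th argument and fresh variables as the others, we can confine any variable $s$ to $\{0,1\}$.

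Choose $\xi,\eta$ with
$$\tau:=g(\xi)+g(\eta)<g(\xi\wedge\eta)+g(\xi\vee\eta).$$
In particular, $\tau$ is finite. With $(\cdot)_+$ denoting the coordinatewise positive part, define
$$\gamma(s,t)=g\big((\xi\wedge\eta)+s(\xi-\eta)_++t(\eta-\xi)_+\big).$$
Each argument of $g$ is an increasing affine function of $s$ alone or of $t$ alone, or is constant. Constants can be supplied by a variable that the box fixes. So $\gamma$ is an allowed term.

Now minimize $\gamma(s,t)+\gamma(t,s)+\lambda(s+t)$ over $s,t\in\{0,1\}$. Giving every auxiliary variable a mirror copy makes this program mirror-symmetric. Its values at $(1,0)$, $(0,0)$ and $(1,1)$ are, respectively,
$$\tau+\lambda,\qquad 2g(\xi\wedge\eta),\qquad 2g(\xi\vee\eta)+2\lambda.$$
By the choice of $\xi$ and $\eta$, there is a real $\lambda$ with
$$\tau-2g(\xi\vee\eta)<\lambda<2g(\xi\wedge\eta)-\tau,$$
even if a bound is infinite. For this $\lambda$, the point $(1,0)$ is strictly better than both points with $s=t$. This contradicts exactness. ∎

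## Appendix C. Proof of Reduction in Stages

As in envelope theorems (Danskin, 1966), we bound a value function from above by freezing an inner minimizer.

*Proof of Theorem 3.6.* We prove by downward induction on $k$ that, at every color-constant argument, the minimum defining $W_k$ is attained at a color-constant point. This is trivial for $k=p$, and the case $k=0$ is the theorem. All minima involved are finite and attained, by the assumptions on $B$ and the $r_j$.

Assume the claim for some $k\ge1$. Fix color-constant $y_{(1)},\dots,y_{(k-1)}$ and put $W=W_k(y_{(1)},\dots,y_{(k-1)},\cdot)$. Since $F$ is Lipschitz on $B$, the function $W$ is Lipschitz.

Let $y$ be a color-constant point of the box of block $k$. Freeze the later blocks at a color-constant minimizer for $W(y)$. This gives a differentiable upper bound on $W$ that is tight at $y$, and its gradient $g$ at $y$ is color-constant. Hence, within the box,
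$$W(y+d)\le W(y)+g^\top d+o(\|d\|). \tag{6}$$
We show that $W\ge\mathcal AW$, with the layers of the appropriate type.

*Convex case.* Given $x$, take $y=\bar x$ and $d=x-\bar x$, so that $g^\top d=0$. If $y_T$ equals a bound, then $d$ vanishes on $T$. So $y-td$ lies in the box for small $t>0$. Convexity and (6) give
$$t\big(W(x)-W(y)\big)\ge W(y)-W(y-td)\ge-o(t).$$
Therefore $W(x)\ge W(\bar x)$.

*Submodular case.* Fix $T,J,y,h$ as in Appendix A. The functions $\delta(s)=\Delta_W(y,s)$ and $\omega(s)=W(y+s1_T)$ are Lipschitz, so both are differentiable at almost every $s\in(0,h)$. Fix such an $s$, put $z=y+s1_T$, and let $g$ be the vector in (6) at $z$.

Applying (6) in the directions $\pm1_T$ gives $\omega'(s)=|T|g_T$. By submodularity and (6) in the direction $1_{T\setminus J}$,
$$W(z+t1_J)-W(z)\ge W(z+t1_T)-W(z+t1_{T\setminus J})\ge t|J|g_T-o(t).$$
Also $a\big(\omega(s+t)-\omega(s)\big)=t|J|g_T+o(t)$. Subtracting, we get $\Delta_W(z,t)\ge-o(t)$, and Lemma A.1 gives $\delta'(s)\ge0$. Integrating yields $\delta(h)\ge0$. Lemma A.3 now gives $W\ge\mathcal AW$.

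In either case, take a minimizer of $W$ plus the penalties of block $k$. As in the proof of Theorem 3.3, passing to layers does not increase these penalties on average. So some layer is also a minimizer. The induction hypothesis completes it with color-constant later blocks, which proves the claim for $k-1$. ∎

## Appendix D. Proofs for Section 4

*Proof of Theorem 4.1.* Put $F(w)=\sum_i\psi_i(X_iw)-c^\top w$. It is continuous, since finite convex or concave functions on $\mathbb R$ are continuous.

Convolve every $\psi_i$ with the same smooth probability density supported in $[-\varepsilon,\varepsilon]$. The resulting functions $\psi_i^\varepsilon$ are smooth, keep their convexity or concavity, and depend only on colors. The corresponding $F^\varepsilon$ converges pointwise to $F$ as $\varepsilon\to0$.

In case 1, $F^\varepsilon$ is convex. In case 2 it is submodular, because for $j\ne k$,
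$$\partial_j\partial_kF^\varepsilon(w)=\sum_i(\psi_i^\varepsilon)''(X_iw)\,X_{ij}X_{ik}\le0.$$

The gradient computation is that of Zhu and Chen (2026). If $w$ is color-constant, then so is $Xw$, by equitability. Hence so is the vector $s$ with $s_i=(\psi_i^\varepsilon)'(X_iw)$, and so is $\nabla F^\varepsilon(w)=X^\top s-c$.

Theorem 3.3 with zero penalties gives $F^\varepsilon\ge\mathcal AF^\varepsilon$. This inequality passes to the limit, as do convexity and submodularity. So $F$ has the stated type and is balanced. At color-constant $w$, the loss terms of each $S\in\mathcal P$ coincide and merge into one term of weight $|S|$. ∎

*Proof of Theorem 4.2.* Use $z\in[-1,1]^n$ as the first block, colored by $\mathcal P$, with penalties $\iota_{Z_i}$. Use $w$ as the second block, colored by $\mathcal Q$, with zero penalties. Restrict $w$ to a cube $[-\rho,\rho]^D$ that contains $(X^\top X+\lambda I)^{-1}X^\top z$ for all $z\in[-1,1]^n$. This does not change the minimum over $w$.

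The partial gradients of the objective are $2(z-Xw)$ and $2X^\top(Xw-z)+2\lambda w$. By equitability, they are color-constant at color-constant points. The objective is convex in $w$. The value function $W_1(z)=z^\top(I-R)z$ has nonpositive mixed second derivatives, so it is submodular. Theorem 3.6 therefore applies. ∎
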